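# MULTIPARAMETRIC LINEAR PROGRAMMING: A SHORT PROOF OF THE COVERING THEOREM

Claude

*Autonomous unpublished manuscript*

Consider the problem of maximizing $c^Tx$ subject to $Ax=b^*+F\lambda$, $x\ge 0$, where $A$ has full row rank and $\lambda$ is a vector of parameters. Let $K$ be the set of $\lambda$ for which the optimum is finite. Each optimal basis is valid on a region of $K$, and dual simplex steps between bases whose regions meet define a graph. Gal and Nedoma showed that the regions of any one component of this graph cover $K$.

This paper proves their theorem by one extremal choice and one exchange of variables. The proof uses only linear algebra and allows every kind of degeneracy. It also selects a connected subgraph whose regions cover $K$, any two of them being equal or having disjoint relative interiors. Parameters in the prices, and parameters confined to a convex set, are treated by the same argument.

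## 1. Introduction

A multiparametric linear program can be solved by finding one optimal basis and then visiting neighbors until no new basis appears. The method is correct because, from any optimal basis, some path leads to a basis that is optimal for any prescribed $\lambda\in K$. This is the main theorem of Gal and Nedoma [8, Theorem 2.5 and (2.15)].

Their proof quotes the convexity of $K$, restricts the problem to a segment, and runs the scalar parametric procedure (see [9]). The work lies in showing that this procedure reaches the end of the segment, and that is not automatic. If $b^*=0$ and the segment starts at $0$, the procedure is the ordinary dual simplex method, which can cycle [2]. The shortest completion known to us adds a lexicographic pivot rule and then argues at two levels: the pivots at each critical value terminate, and the successive critical values exhaust the segment.

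Later connectivity proofs for related graphs also need preparation. The proof in [5] first obtains a polyhedral decomposition in general position, and then removes that assumption by perturbation. The proof in [1], for strictly convex quadratic programs, starts from the known geometric connectedness of the regions. Degenerate pivots along parametric paths are studied quantitatively in [3].

The proof given here compares bases only at the target parameter. Among suitable reachable bases, we take the one whose basic solution at the target is least in a fixed order. If that solution had a negative component, one exchange would give a smaller one. Of the earlier argument we retain only the verification of a single pivot. We need no sequence of critical values, no separate argument for stalling, no convexity of $K$, and no duality theorem.

The tools are classical. Lexicographic ordering goes back to Charnes [4] and to Dantzig, Orden and Wolfe [6], and our exchange is one step of the lexicographic dual method used by Gomory [10]. The leaving row is found on a segment, as in [8], [9]. Ranking cells by their values at a fixed point is the idea behind Edelsbrunner's acyclicity theorem [7], and related walks through parametric regions appear in [12], [13]. The closest earlier treatment of degeneracy is that of Jones, Kerrigan and Maciejowski [11], who obtain nonoverlapping regions by lexicographic perturbation. Our contribution is the short, direct proof assembled from these ideas.

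§2 proves the theorem for the right-hand sides. §3 transfers it to the prices, §4 treats constraints on the parameters, and §5 gives a degenerate example.

## 2. Parameters in the Right-Hand Sides

### 2.1. *Notation*

Let $A$ be an $(m,n)$ matrix of rank $m$, and let $b(\lambda)=b^*+F\lambda$ for $\lambda\in E^s$. The problem is

$$\text{maximize } c^Tx\quad\text{subject to}\quad Ax=b(\lambda),\quad x\ge 0. \tag{2.1}$$

Let $K$ be the set of $\lambda$ for which (2.1) has a finite optimum.

An *index* is a set $\rho$ of $m$ subscripts whose columns in $A$ are linearly independent. It determines the following vectors of $E^n$:

- The *basic solution* $x^\rho(\lambda)$ solves $Ax=b(\lambda)$ and vanishes outside $\rho$. It is defined for all $\lambda$ and is affine in $\lambda$.
- For $j\notin\rho$, the *direction* $d^j$ solves $Ad=0$, has $j$th component $1$, and vanishes at the other subscripts outside $\rho$.

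In the simplex tableau of $\rho$, the number $-d^j_r$ is the entry in the row of $x_r$ and the column of $x_j$, and $-c^Td^j$ is the reduced cost. Every solution $y$ of $Ay=b(\lambda)$ satisfies

$$y=x^\rho(\lambda)+\sum_{j\notin\rho}y_jd^j, \tag{2.2}$$

since both sides solve the equations and agree outside $\rho$.

### 2.2. *Definitions and the Main Theorem*

*Definition* 2.1. The *region* of $\rho$ is $R_\rho=\{\lambda: x^\rho(\lambda)\ge 0\}$. The index $\rho$ is a *node* if $R_\rho\ne\varnothing$ and $c^Td^j\le 0$ for all $j\notin\rho$.

By (2.2), the basic solution of a node is optimal throughout its region. Hence $R_\rho\subseteq K$ for every node.

*Definition* 2.2. Two nodes $\rho$ and $\sigma=(\rho\setminus\{r\})\cup\{k\}$ are *neighbors* if $R_\rho\cap R_\sigma\neq\varnothing$ and the direction $d^k$ of $\rho$ has $d^k_r>0$. The resulting graph is denoted by $G$.

*Note.* This is the graph of [8]. An exchange between dual feasible bases is a dual simplex step exactly when its pivot element $-d^k_r$ is negative. The reverse exchange has the reciprocal pivot element, so the relation is symmetric.

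**THEOREM 2.1** (Gal and Nedoma). *Let $\rho_1$ be any node, and let (2.1) be feasible at $\bar\lambda$, as it is for every $\bar\lambda\in K$. Then $G$ contains a path from $\rho_1$ to a node $\rho$ with $\bar\lambda\in R_\rho$. Consequently, the regions of each component of $G$ have union $K$.*

PROOF. Number the variables so that those outside $\rho_1$ come first. Write $x\prec y$ if the first nonzero number in the list

$$c^T(y-x),\quad x_1-y_1,\quad\dots,\quad x_n-y_n \tag{2.3}$$

is positive. This is a total order on $E^n$, preserved by addition and by multiplication by positive numbers. Call an index *strict* if all its directions satisfy $d^j\prec0$; this implies $c^Td^j\le0$. The node $\rho_1$ is strict, because $c^Td^j\le 0$ and the first nonzero component of $d^j$ is $d^j_j=1$.

Among the finitely many nodes joined to $\rho_1$ by a path of strict nodes, **choose $\rho$ so that $x^\rho(\bar\lambda)$ is least.** Write $x(\lambda)$ and $d^j$ for its basic solution and directions. Suppose that $x(\bar\lambda)$ has a negative component.

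(a) *The row.* Move $\lambda$ along a segment from any point of $R_\rho$ to $\bar\lambda$. Among the components of $x(\lambda)$ that end negative, let $x_r$ be one that vanishes first, say at $\lambda^*$ (possibly the starting point). Then

$$x(\lambda^*)\ge0,\qquad x_r(\lambda^*)=0,\qquad x_r(\bar\lambda)<0. \tag{2.4}$$

(b) *The column.* Apply (2.2) to a feasible solution $y$ at $\bar\lambda$. Since $y_r\ge0>x_r(\bar\lambda)$, some $d^j_r$ is positive. Among the vectors $d^j/d^j_r$ with $d^j_r>0$, let $e=d^k/d^k_r$ be the greatest. Then $e_r=1$, $e\prec0$, and

$$d^j-d^j_r\,e\preceq0\qquad\text{for all } j\notin\rho. \tag{2.5}$$

For $d^j_r>0$ this is the choice of $k$. For $d^j_r\le0$ it holds because $d^j\prec0\preceq d^j_re$.

(c) *The exchange.* Since $d^k_r\neq0$, the set $\sigma=(\rho\setminus\{r\})\cup\{k\}$ is an index. Its basic solution is

$$x^\sigma(\lambda)=x(\lambda)-x_r(\lambda)\,e, \tag{2.6}$$

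and its directions are $e$ and the vectors $d^j-d^j_re$ for $j\notin\rho$, $j\ne k$. Indeed, these vectors solve the required equations and have the required components outside $\sigma$. No direction is zero, so $\sigma$ is strict by (b).

By (2.4) and (2.6), $x^\sigma(\lambda^*)=x(\lambda^*)\ge0$. Thus $\sigma$ is a strict node and a neighbor of $\rho$. But $x_r(\bar\lambda)<0$ and $e\prec0$ give $x^\sigma(\bar\lambda)\prec x(\bar\lambda)$, contrary to the choice of $\rho$. Hence $\bar\lambda\in R_\rho$. Q.E.D.

*Note.* The path consists of strict nodes. Once the order is fixed, the argument applies with any strict node as the starting point.

The proof of the main theorem is now complete, and the rest of the paper draws consequences. We keep $\rho_1$ and the order (2.3) fixed.

**THEOREM 2.2.** *Let $\rho$ and $\sigma$ be strict nodes. Their basic solutions agree on $R_\rho\cap R_\sigma$, and this set is a face (possibly empty) of each region. In particular, the two regions either coincide or have disjoint relative interiors.*

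PROOF. For $\lambda\in R_\rho$, (2.2) shows that $x^\rho(\lambda)$ is the greatest feasible solution in the order $\prec$. The same holds for $\sigma$, so the two solutions agree on $R_\rho\cap R_\sigma$. Conversely, if $x^\rho(\lambda)$ is nonnegative and vanishes outside $\sigma$, it equals $x^\sigma(\lambda)$, and $\lambda$ lies in both regions. Therefore

$$R_\rho\cap R_\sigma=\{\lambda\in R_\rho:\ x^\rho_i(\lambda)=0\text{ for all } i\in\rho\setminus\sigma\}.$$

This is a face of $R_\rho$ and, by symmetry, of $R_\sigma$. A face containing a relative interior point is the whole region. Q.E.D.

*Note.* The discussion around (2.15) in [8] treats the regions of an entire component as nonoverlapping. Under dual degeneracy this can fail (see §5), which is why Theorem 2.2 is stated for strict nodes.

### 2.3. *The Resulting Method*

Start a list with $\rho_1$. For each listed node $\rho$, consider every $r\in\rho$ such that $x^\rho_r$ vanishes somewhere on $R_\rho$ and some $d^j_r$ is positive. Choose $k$ as in (b), and add $(\rho\setminus\{r\})\cup\{k\}$ to the list if it is new. By (c), this is a strict neighbor of $\rho$.

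This is the search of [8], with ties in the ratio test decided by (2.3). The final list is closed under the exchange used in the proof of Theorem 2.1. Taking the minimum in that proof over the list therefore shows that the listed regions cover $K$. By Theorem 2.2, their relative interiors are disjoint once repeated regions are discarded.

## 3. Parameters in the Prices

Let $A$ be as before, let $c(\nu)=c^*+H\nu$, and consider

$$\text{maximize } c(\nu)^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge0. \tag{3.1}$$

Now $K$ is the set of $\nu$ with a finite optimum, and the basic solutions $x^\rho$ are constant.

*Definition* 3.1. Put $R_\rho=\{\nu: c(\nu)^Td^j\le0\text{ for all }j\notin\rho\}$. An index $\rho$ is a *node* if $x^\rho\ge0$ and $R_\rho\neq\varnothing$. Two nodes are *neighbors* if their regions meet and they differ by one exchange with a positive pivot element, that is, by a primal simplex step.

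Again (2.2) gives $R_\rho\subseteq K$ for every node.

**THEOREM 3.1.** *For every node $\rho_1$ and every $\bar\nu\in K$, some path leads from $\rho_1$ to a node whose region contains $\bar\nu$. For fixed $\rho_1$, these paths can be chosen within one set of nodes, any two of whose regions coincide or have disjoint relative interiors.*

PROOF. We use the usual transposition of the tableau. The case $n=m$ is trivial. Otherwise, let the rows of $D$ form a basis of the null space of $A$, choose $x^0$ with $Ax^0=b$, and consider

$$\text{maximize } -(x^0)^Tw\quad\text{subject to}\quad Dw=-Dc(\nu),\quad w\ge0. \tag{3.2}$$

This problem has the form (2.1), and the null space of $D$ is the row space of $A$. A set $\rho$ of $m$ subscripts is an index for $A$ exactly when no nonzero vector of that row space vanishes on $\rho$. This says that the complement of $\rho$ is an index for $D$.

The basic solution of this complement has the form $w=A^Tu-c(\nu)$ and vanishes on $\rho$. Thus $w_j=w^Td^j=-c(\nu)^Td^j$ for $j\notin\rho$, and its region is $R_\rho$. Its directions are the rows $t^i$, $i\in\rho$, of $B^{-1}A$, where $B$ is the basis matrix of $\rho$. Their objective values are $-(x^0)^Tt^i=-x^\rho_i$, so the complement is a node of (3.2) exactly when $\rho$ is a node of (3.1). Finally, the condition $t^i_j>0$ of Definition 2.2 says that the pivot element in (3.1) is positive. The two problems therefore have the same graph and the same regions.

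Apply the proof of Theorem 2.1 to (3.2). Feasibility at the target was used only in (b), to find a direction with positive $r$th component. Here $w_r(\bar\nu)<0$, that is, $c(\bar\nu)^Td^r>0$. If no $t^i_r=-d^r_i$ were positive, we would have $d^r\ge0$. The objective of (3.1) would then be unbounded on the feasible ray $x^\rho+\theta d^r$, $\theta\ge0$, contrary to $\bar\nu\in K$. So the proof applies, and Theorem 2.2 gives the second assertion. Q.E.D.

## 4. Constraints on the Parameters

Let the parameter be confined to a convex set $M\subseteq E^s$, for example a polyhedron as in [8, §4]. Replace $K$ and every region by its intersection with $M$, also in the definitions of nodes and neighbors.

**THEOREM 4.1.** *Theorems 2.1, 2.2 and 3.1 hold for the constrained problems, with the target parameter in $M$.*

PROOF. Both ends of the segment in (a) lie in $M$, so $\lambda^*\in M$. The proofs are otherwise unchanged. Q.E.D.

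This also yields a proof of the remark in [8] that only dual degeneracy can disconnect $G$.

**THEOREM 4.2.** *The strict nodes of problem (2.1) form a connected subgraph of $G$. In particular, $G$ is connected if $c^Td^j<0$ for every direction of every node.*

PROOF. Let $\sigma$ be a strict node and let $\lambda\in R_\sigma$. By Theorem 2.1, a path of strict nodes joins $\rho_1$ to some $\rho$ with $\lambda\in R_\rho$.

Let $q$ be the sum of the columns of $A$ with subscripts in $\sigma$, and consider the right-hand side $b(\lambda)+tq$ for $0\le t\le\varepsilon$. Choose $\varepsilon>0$ so small that every index infeasible at $t=0$ is infeasible on the whole interval. All nodes and arcs of this constrained problem then belong to $G$.

At $t=\varepsilon$, all $m$ basic components of $\sigma$ are positive. By Theorem 4.1, a path of strict nodes joins $\rho$ to a node $\tau$ feasible at $t=\varepsilon$. By Theorem 2.2, $\tau$ and $\sigma$ have the same basic solution there. Hence $\sigma\subseteq\tau$, and so $\sigma=\tau$. For the last assertion, note that its hypothesis makes every node strict. Q.E.D.

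## 5. A Numerical Example

Maximize $x_3+x_4$ subject to

$$x_3+x_4=\lambda_1,\qquad x_1-x_2+x_4=\lambda_2,\qquad x\ge0.$$

All reduced costs are zero, and $K$ is the half-plane $\lambda_1\ge0$. Table 1 lists the five nodes.

TABLE 1

| $\rho$ | $x^\rho(\lambda)$ | Directions |
|---|---|---|
| $\{1,3\}$ | $(\lambda_2,\,0,\,\lambda_1,\,0)$ | $d^2=(1,1,0,0)$, $\ d^4=(-1,0,-1,1)$ |
| $\{2,3\}$ | $(0,\,-\lambda_2,\,\lambda_1,\,0)$ | $d^1=(1,1,0,0)$, $\ d^4=(0,1,-1,1)$ |
| $\{3,4\}$ | $(0,\,0,\,\lambda_1-\lambda_2,\,\lambda_2)$ | $d^1=(1,0,1,-1)$, $\ d^2=(0,1,-1,1)$ |
| $\{1,4\}$ | $(\lambda_2-\lambda_1,\,0,\,0,\,\lambda_1)$ | $d^2=(1,1,0,0)$, $\ d^3=(1,0,1,-1)$ |
| $\{2,4\}$ | $(0,\,\lambda_1-\lambda_2,\,0,\,\lambda_1)$ | $d^1=(1,1,0,0)$, $\ d^3=(0,-1,1,-1)$ |

Every region contains the origin, and $G$ is the path through the five nodes in the order listed. The point $(2,1)$ is interior to the distinct regions of $\{1,3\}$ and $\{3,4\}$. Thus regions of one component can overlap.

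Take $\rho_1=\{3,4\}$, for which the variables are already numbered as required. The strict nodes are the middle three. Their regions divide $K$ into the parts

$$\lambda_2\le0,\qquad 0\le\lambda_2\le\lambda_1,\qquad \lambda_2\ge\lambda_1.$$

At $\bar\lambda=(1,2)$ their basic solutions are, in the same order,

$$(0,-2,1,0)\ \succ\ (0,0,-1,2)\ \succ\ (1,0,0,1).$$

The least of these is nonnegative, as the proof of Theorem 2.1 requires.

## References

1. Arnström, D. and Axehill, D., "A High-Performant Multi-Parametric Quadratic Programming Solver," arXiv:2404.05511, 2024.
2. Beale, E. M. L., "Cycling in the Dual Simplex Algorithm," *Naval Res. Log. Quart.*, Vol. 2 (1955), pp. 269–275.
3. Black, A. E., Kafer, S. and Sanità, L., "Escaping Degeneracy by Following Shadow Edges," arXiv:2610.12130, 2026.
4. Charnes, A., "Optimality and Degeneracy in Linear Programming," *Econometrica*, Vol. 20 (1952), pp. 160–170.
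5. Columbano, S., Fukuda, K. and Jones, C. N., "An Output-Sensitive Algorithm for Multi-Parametric LCPs with Sufficient Matrices," arXiv:0807.2318, 2008.
6. Dantzig, G. B., Orden, A. and Wolfe, P., "The Generalized Simplex Method for Minimizing a Linear Form under Linear Inequality Restraints," *Pacific J. Math.*, Vol. 5 (1955), pp. 183–195.
7. Edelsbrunner, H., "An Acyclicity Theorem for Cell Complexes in $d$ Dimension," *Combinatorica*, Vol. 10 (1990), pp. 251–260.
8. Gal, T. and Nedoma, J., "Multiparametric Linear Programming," *Management Science*, Vol. 18, No. 7 (1972), pp. 406–422.
9. Gass, S. I. and Saaty, T. L., "The Computational Algorithm for the Parametric Objective Function," *Naval Res. Log. Quart.*, Vol. 2 (1955), pp. 39–45.
10. Gomory, R. E., "An Algorithm for Integer Solutions to Linear Programs," in Graves, R. L. and Wolfe, P. (eds.), *Recent Advances in Mathematical Programming*, McGraw-Hill, New York, 1963, pp. 269–302.
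11. Jones, C. N., Kerrigan, E. C. and Maciejowski, J. M., "Lexicographic Perturbation for Multiparametric Linear Programming with Applications to Control," *Automatica*, Vol. 43, No. 10 (2007), pp. 1808–1816.
12. Jones, C. N. and Maciejowski, J. M., "Reverse Search for Parametric Linear Programming," *Proc. 45th IEEE Conference on Decision and Control*, 2006.
13. Wang, Y., Jones, C. N. and Maciejowski, J. M., "Efficient Point Location via Subdivision Walking with Application to Explicit MPC," *Proc. European Control Conference*, 2007.
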